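# Online Submodular Maximization Beyond the Pipage Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online maximization of weighted threshold potentials of degree $\Delta$ over a matroid with $n$ elements and rank $r$. The known polynomial-time policy has $O(\sqrt T)$ regret at the pipage rounding ratio $\alpha_\Delta=1-(1-1/\Delta)^\Delta$. We exceed this ratio for every $\Delta\ge2$ and every matroid. Our polynomial-time policy has $(\alpha_\Delta+\gamma)$-regret $O(r\log n/\gamma)$ at every horizon, where $\gamma\ge\Delta^{-O(1)}/\log^6(2r)$ for general matroids and $\gamma\ge\Delta^{-O(1)}$ for partition matroids. To our knowledge, these ratios are new even offline. The main tool is a procedure that either realizes a prescribed covariance inside a matroid base polytope or separates it from the moments of all distributions over bases.

## 1 Introduction

In online submodular maximization (OSM), a learner repeatedly chooses an independent set of a matroid and only afterwards sees the submodular reward for that round. Its $\alpha$-regret is the amount by which it falls short of $\alpha$ times the reward of the best fixed set. For arbitrary monotone submodular rewards, $1-1/e$ is the best constant achievable in polynomial time.

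Si Salem, Özcan, Nikolaou, Terzi and Ioannidis [1] obtain a larger ratio for *weighted threshold potentials* (WTP) of degree $\Delta$. They run an online convex optimization (OCO) policy on a concave relaxation and round its iterates. Their main theorem gives $O(\sqrt T)$ regret over any matroid at ratio
$$\alpha_\Delta=1-(1-1/\Delta)^\Delta.$$
(Their Lemma 1 prints $(1-1/\Delta)^\Delta$. Their argument and examples give the larger value above, which is our baseline.) This ratio is the integrality gap of the relaxation, so improving it requires more than marginal probabilities.

Our contributions are as follows.

- **General matroids.** For every $\Delta\ge2$, we attain ratio $\alpha_\Delta+\Delta^{-O(1)}/\log^6(2r)$ in time polynomial in both $n$ and $\Delta$. For comparison, guessing a constant number of optimal elements adds a term of order $1/r$.
- **Partition matroids.** The gain becomes $\Delta^{-O(1)}$, whatever the number of parts and their capacities.
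- **Regret.** At these larger ratios, the regret does not grow with $T$. For fixed $\Delta$, it is optimal up to logarithmic factors. The same policy has dynamic regret $\tilde O(r+\sqrt r\,P_T)$ without knowing the path length $P_T$.

Our constants are very small and have not been optimized. The results concern what polynomial time can achieve.

Sec. 2 reviews earlier work, and Secs. 3 and 4 fix notation and the problem. Sec. 5 states the main results, Sec. 6 extends them, and Sec. 7 concludes. Proofs are in the appendices.

| Paper | Matroid | Ratio | Static regret | Dynamic regret |
|---|---|---|---|---|
| [2] | any | $1-1/e-\varepsilon$ | $\sqrt{rT\log(n/r)}$ | – |
| [1] | any | $\alpha_\Delta$ | $r\sqrt{T\log(n/r)}$ | $\tilde O(\sqrt{r(r+P_T)T})$ |
| This work | any | $\alpha_\Delta+\Omega(\log^{-6}r)$ | $r\log n\log^6r$ | $\tilde O(r+\sqrt rP_T)$ |
| This work | partition | $\alpha_\Delta+\Omega(1)$ | $r\log n$ | $\tilde O(r+\sqrt rP_T)$ |

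*Table 1: Orders of full-information guarantees for fixed $\Delta\ge2$. The first row covers all monotone submodular rewards in $[0,1]$. The others cover WTP rewards.*

## 2 Related Work

**Offline Maximization with Bounded Degree.** The ratio $\alpha_\Delta$ for coverage functions is due to Ageev and Sviridenko [3], and extends to matroids through [4, 5]; see also [6]. Semidefinite programming beats $\alpha_2=3/4$ for vertex coverage under one cardinality constraint [7, 8, 9]. For Max-Cut, it handles a constant number of such constraints [10].

Closest to us, Rezazadeh [11] studies vertex coverage under a general matroid, through a semidefinite lift whose marginals stay feasible when one element is fixed or excluded. That work gives a covariance-rank rounding and an integrality gap for the lift. We use different valid inequalities, and our guarantee does not depend on the rank of the covariance.

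**OSM via Regret Minimization.** Harvey, Liaw and Soma [2] use first-order regret bounds for general submodular rewards. Recent work treats bandit feedback at ratio $1-1/e$ [12, 13]. Our learner combines matrix multiplicative weights [14] with fixed-share mixing [15]. Correcting an iterate until it can be rounded follows [16, 17].

**Rounding and Uncrossing.** Using a small multiple of a random projection as a bias is an idea from [18, 19]. Bhattiprolu, Lee and Naor [20] relate such rounding in general convex bodies to separation for covariance matrices. Our Lemma 3 adapts Razborov's proof that submodular complexity measures are at most linear [21]. It handles negations with a shift inspired by Berkowitz's pseudo-complements [22]. We combine this lemma with an entropy-increment argument of the kind used in regularity lemmas.

## 3 Technical Preliminary

**Matroids.** We are given an independence oracle for a matroid on $V=[n]$ with rank function $\mathrm{rk}$ and rank $r\ge1$. Loops are deleted. Sets are identified with vectors in $\{0,1\}^n$. We write $\mathcal X$ for the independent sets, $\mathcal B$ for the bases, and $\mathcal Y=\mathrm{conv}(\mathcal B)$. For a vector $u$, let $u(A)=\sum_{i\in A}u_i$. The operations $\vee,\wedge,|\cdot|$ act coordinatewise. In a *partition matroid*, the bases contain exactly $r_s$ elements from each part $V_s$ of a partition of $V$.

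**Rounding.** The multilinear extension of $f$ is $F(y)=\mathbb E f(R)$, where the $R_j$ are independent Bernoulli variables with means $y_j$. If $f$ is monotone submodular, then $F$ is nondecreasing and is concave along nonnegative directions. Randomized pipage rounding [4, 5] maps $y\in\mathcal Y$ to a random base $\Xi(y)$ in polynomial time. It does not inspect $f$, and it satisfies
$$\mathbb E f(\Xi(y))\ge F(y)\quad\text{for every monotone submodular }f.\tag{1}$$

**Weighted Threshold Potentials.** A WTP function is $f=\sum_\ell c_\ell\Psi_\ell$, where $c_\ell\ge0$ and each potential has the form
$$\Psi(x)=\min\Big\{1,\sum_{j\in S}w_jx_j\Big\},\qquad w\in[0,1]^S.$$
This is the class of [1]: finite thresholds can be rescaled to one, and a potential with infinite threshold splits into singletons. The *degree* of $f$ is the largest $|S|$.

## 4 Problem Formulation

In round $t$ the learner plays $x_t\in\mathcal X$ and then receives the description of $f_t$. The $\alpha$-regret is the supremum, over reward sequences, of
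$$\alpha\,\mathrm{OPT}_T-\mathbb E\sum_{t=1}^Tf_t(x_t),\qquad \mathrm{OPT}_T=\max_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).$$
By monotonicity, a base attains the maximum.

**Assumption 1.** Each $f_t$ is a WTP function of degree at most $\Delta$, where $2\le\Delta\le n$, and $f_t(\{j\})\le1$ for all $j$.

The bound on singletons follows, after scaling, from the Lipschitz assumption of [1]. Throughout, we set
$$\delta=\frac1{16\Delta^2},\qquad\kappa=\frac1{800\Delta^4}.$$

## 5 Online Submodular Maximization via Second Moments

### 5.1 The General Reduction

**Lifted Relaxation.** For a symmetric matrix $X$, write $y=\mathrm{diag}(X)$ and $\Sigma=X-yy^\top$. Let $\mathcal Z$ be the set of $X$ such that
$$y\in\mathcal Y,\qquad\Sigma\succeq0,\qquad\max\{0,y_i+y_j-1\}\le X_{ij}\le\min\{y_i,y_j\}\ \text{ for all }i,j.$$
For a partition matroid we also require $X\mathbf 1_{V_s}=r_sy$ for each part, which gives $\Sigma\mathbf 1_{V_s}=0$. The set $\mathcal Z$ is convex and compact, and it contains $xx^\top$ for all $x\in\mathcal B$.

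Put $m_j=\min\{y_j,1-y_j\}$. Both $X_{ij}$ and $y_iy_j$ lie in $[0,y_j]$, and both $y_i-X_{ij}$ and $y_i-y_iy_j$ lie in $[0,1-y_j]$. Hence, on $\mathcal Z$,
$$|\Sigma_{ij}|\le m_j,\qquad\Sigma_{jj}=y_j(1-y_j)\le1/4.\tag{2}$$

With $\lambda=\sum_{j\in S}w_jX_{jj}$, define
$$\tilde\Psi(X)=\min\Big\{1,\ \lambda,\ \min_{i\ne j\in S}\big[\lambda-(w_i+w_j-1)_+X_{ij}\big]\Big\},\qquad\tilde f=\sum_\ell c_\ell\tilde\Psi_\ell.\tag{3}$$
The function $\tilde f$ is concave. Also $\tilde f(xx^\top)=f(x)$ for binary $x$, because a bracket that differs from $\lambda$ at $xx^\top$ is at least one.

**Perturbed Rounding.** Before rounding, we move $y$ randomly within the symmetric convex set
$$K_y=\{u:\ y+u\in\mathcal Y,\ y-u\in\mathcal Y\}.$$
Every $u\in K_y$ satisfies $|u_j|\le m_j$.

**Definition 1.** Let $X\in\mathcal Z$, $\epsilon\in(0,1]$ and $W=\{i:m_i\ge\delta\}$. An *$\epsilon$-perturbation* of $X$ is a random vector $U\in K_y$ such that
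$$\big|\mathbb E[U_iU_j]-\epsilon^2\Sigma_{ij}\big|\le\delta\epsilon^2\quad\text{for all }i,j\in W.$$

A perturbation strengthens the sandwich property of [1].

**Lemma 1.** *Let $U$ be an $\epsilon$-perturbation of $X\in\mathcal Z$, and let $\xi$ be an independent uniform sign. Every WTP function $f$ of degree at most $\Delta$ satisfies*
$$\mathbb E f\big(\Xi(y+\kappa\xi U)\big)\ge(\alpha_\Delta+\kappa^3\epsilon^2)\,\tilde f(X).$$

The proof is in Appendix A. We do not need a perturbation at every point of $\mathcal Z$. It is enough to cut off the points at which we fail to find one.

**Assumption 2 (Round or Cut).** There are $\epsilon,\nu_0\in(0,1]$ and an oracle that, given $X\in\mathcal Z$, returns one of the following:

- an $\epsilon$-perturbation of $X$;
- a symmetric $C$ with $\|C\|_F\le1$ and $\langle C,xx^\top-X\rangle\ge\nu_0$ for all $x\in\mathcal B$.

**Policy.** Set $\gamma=\kappa^3\epsilon^2/3$ and $\nu=\min\{\nu_0/2,\gamma/n\}$, and let
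$$\mathrm{MW}(Z,A)=\frac{r\exp(\ln Z+A)}{\mathrm{tr}\exp(\ln Z+A)}.$$

> **Algorithm 1.** Given $\eta\in(0,1/2]$, initialize $Z=(r/n)I$. In round $t$:
>
> 1. Set $Z\gets(1-\pi_t)Z+\pi_t(r/n)I$, where $\pi_t=(t+1)^{-2}$.
> 2. Let $X$ be the Frobenius projection of $Z$ onto $\mathcal Z$. If $\|X-Z\|_F>\nu$, set $C=(X-Z)/\|X-Z\|_F$. Otherwise call the oracle on $X$.
> 3. If step 2 produced a matrix $C$, set $Z\gets\mathrm{MW}(Z,\nu C/(2r))$ and return to step 2.
> 4. The oracle has now returned a perturbation $U$. With probability $1-\gamma$, play $\Xi(y+\kappa\xi U)$. Otherwise play a base containing a uniformly random element of $V$.
> 5. Observe $f_t$. Form a supergradient $\Gamma_t$ of $\tilde f_t$ at $Z$ by choosing an active piece of (3) for each potential. Set $Z\gets\mathrm{MW}(Z,\eta\Gamma_t)$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $T$,*
$$\mathbb E\sum_{t=1}^Tf_t(x_t)\ge(\alpha_\Delta+2\gamma-2\eta)\,\mathrm{OPT}_T-\frac{r\ln(2n)}\eta.$$
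*In round $t$, step 3 updates $Z$ at most $4r^2\nu^{-2}\ln(n(t+1)^2)$ times.*

The proof is in Appendix B. It remains to construct the oracle.

### 5.2 The Case of Partition Matroids

Let $\zeta\in\{\pm1\}^n$ have 4-wise independent uniform coordinates, on a uniform sample space $\Omega$ of size $O(n^2)$ [23]. Put $G=\Sigma^{1/2}\zeta$. Then
$$\mathbb E[GG^\top]=\Sigma,\qquad\|G_i\|_{L_2}\le1/2,\qquad\mathbb EG_i^4\le3\Sigma_{ii}^2\le1.$$
A map $U:\Omega\to K_y$ is an $\epsilon$-perturbation whenever
$$\|U_i/\epsilon-G_i\|_{L_2}\le\delta/2\quad\text{for all }i\in W.\tag{4}$$
Indeed, Cauchy–Schwarz then gives $|\mathbb E[U_iU_j]/\epsilon^2-\Sigma_{ij}|\le\delta/2+\delta^2/4\le\delta$. For partition matroids, (4) can be arranged one part at a time.

**Lemma 2.** *For a partition matroid, Assumption 2 holds with $\epsilon=\delta^3/128$, $\nu_0=1$, and a polynomial-time oracle that always returns a perturbation.*

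The proof is in Appendix C.

### 5.3 The Case of General Matroids

In a general matroid, exponentially many rank constraints may be almost tight at $y$ and obstruct (4). Exactly tight sets are closed under union and intersection. For almost tight sets, however, each such operation can double the slack. We need to combine about $\log r$ constraints, so this direct bound would lose a power of $r$. The next lemma replaces the exponential loss by a linear one.

Call $h:\mathbb R^n\to\mathbb R_{\ge0}$ a *slack function* if it is convex, positively homogeneous, and satisfies
$$h(a\vee b)+h(a\wedge b)\le h(a)+h(b).$$
It defines a seminorm $\|u\|_h=\inf\{h(a)+h(b):u=a-b\}$. We use the convention $\operatorname{sign}0=1$.

**Lemma 3.** *Let $h$ be a slack function, $d\in\mathbb R^n_{\ge0}$, $g^1,\dots,g^k\in\mathbb R^n$, and $\varphi:\{\pm1\}^k\to\{\pm1\}$. There is a vector $u$ with $|u|\le d$ such that*

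1. *$u_i=d_i\,\varphi(\operatorname{sign}g_i^1,\dots,\operatorname{sign}g_i^k)$ whenever $|g_i^s|\ge d_i$ for all $s$;*
2. *$\|u\|_h\le(4k+5)\big(\|d\|_h+\sum_s\|g^s\|_h\big)$.*

The proof is in Appendix D. When our search for a solution of (4) fails, it yields a partition of the elements whose cells have large variance under $\Sigma$. Lemma 3 shows that no distribution over bases with mean $y$ has this property, and it does so through an explicit inequality.

**Lemma 4.** *For every matroid, Assumption 2 holds with a polynomial-time oracle, $\epsilon\ge\Delta^{-O(1)}/\log^3(2r)$, and $\nu_0\ge n^{-O(1)}$.*

The proof is in Appendix E. Theorem 1 and Lemmas 2 and 4 give our main result.

**Theorem 2.** *For every matroid, under Assumption 1, Algorithm 1 with $\eta=\gamma/2$ runs in polynomial time and satisfies*
$$(\alpha_\Delta+\gamma)\text{-regret}_T\le\frac{2r\ln(2n)}\gamma\quad\text{for all }T.$$
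*Here $\gamma\ge\Delta^{-c}/\log^6(2r)$ for an absolute constant $c$. For partition matroids, $\gamma=\Omega(\Delta^{-24})$.*

For short horizons one can instead take $\eta=\min\{1/2,\sqrt{\ln(2n)/T}\}$. Since $\mathrm{OPT}_T\le rT$, the regret at the same ratio is then at most $3r\sqrt{T\ln(2n)}$.

A standard halving argument (Appendix F) shows that the bound in Theorem 2 is nearly optimal for fixed $\Delta$.

**Proposition 1.** *Let $n=r2^k$ and $T\ge k$. There is a partition matroid of rank $r$ on $n$ elements for which every policy has $\alpha$-regret at least $(\alpha-\frac12)\,r\log_2(n/r)$ under Assumption 1.*

### 5.4 Computational Complexity

We use the customary model in which matrix functions, and convex programs with polynomial-time separation oracles, are computed exactly [24]. Separation over $\mathcal Y$, and hence over $\mathcal Z$, takes polynomial time [25]. Since $\Delta\le n$, the parameters $\epsilon,\gamma,\nu$ are all at least $n^{-O(1)}$, with absolute exponents. Round $t$ therefore takes time polynomial in $n$, $\log t$ and the description length of $f_t$.

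## 6 Extensions

**Dynamic Setting.** Here the comparator is any sequence $x_1^\star,\dots,x_T^\star\in\mathcal X$ with $\sum_{t<T}\|x^\star_{t+1}-x_t^\star\|_1\le P_T$. The policy needs no change.

**Theorem 3.** *The policy of Theorem 2 has dynamic $(\alpha_\Delta+\gamma)$-regret at most*
$$\frac2\gamma\Big(r\ln(2n)+4\sqrt r\,P_T\ln\big(n(T+1)^2\big)\Big).$$

The proof is in Appendix B.

**Offline Setting.** Scale a nonzero $f$ so that its largest singleton value is one, and present it for $T=\lceil4r\ln(2n)/\gamma^2\rceil$ rounds. Then $\mathrm{OPT}_T\ge T$, so returning the play of a uniformly random round gives the following.

**Corollary 1.** *Maximizing a WTP function of degree at most $\Delta$ over a matroid admits a randomized polynomial-time $(\alpha_\Delta+\gamma/2)$-approximation, with $\gamma$ as in Theorem 2. This includes maximum coverage with frequency $\Delta$.*

## 7 Conclusion

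Second moments improve on the pipage ratio for every degree $\Delta\ge2$ and every matroid, and part of the gain removes the horizon from the regret. We do not claim that the exponent 6 or the dependence on $\Delta$ is optimal. Appendix F shows that some power of $\log r$ is unavoidable for roundings that satisfy (4). Finding the right exponent and a practical oracle are natural next steps.

# Appendices

We abbreviate $\alpha=\alpha_\Delta$, so that $1-1/e<\alpha\le3/4$.

## A Proof of Lemma 1

We first describe the potentials on which independent rounding is nearly tight. Let $\sigma=2\kappa=1/(400\Delta^4)$.

**Lemma 5.** *Let $X\in\mathcal Z$, and let $F$ be the multilinear extension of a potential $\Psi$ with $|S|\le\Delta$. Then $F(y)\ge\alpha\tilde\Psi(X)$. If moreover $F(y)<(\alpha+\sigma)\tilde\Psi(X)$, then $|S|=\Delta$, and all distinct $i,j\in S$ satisfy*
$$\Sigma_{ij}\le-2\delta,\qquad\partial_{ij}F(y)\le-\frac1{20\Delta}.$$

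*Proof.* Put $p_j=w_jy_j$, padded with zeros to $\Delta$ entries, so that $\lambda=\sum_jp_j$. Let $\Pi=\prod_j(1-p_j)$ and $\phi(\lambda)=1-(1-\lambda/\Delta)^\Delta$. For $a,b\ge0$ we have $(1-a-b)_+\le(1-a)_+(1-b)_+$. Independence and AM–GM then give
$$1-F(y)=\mathbb E\Big(1-\sum_jw_jR_j\Big)_+\le\Pi\le1-\phi(\lambda).\tag{5}$$
Since $\phi$ is concave and increasing on $[0,\Delta]$, we have $\phi(\lambda)\ge\alpha\min\{1,\lambda\}\ge\alpha\tilde\Psi(X)$. This proves the first claim.

Now suppose $F(y)<(\alpha+\sigma)\tilde\Psi(X)$. Then $\lambda>0$ and
$$\phi(\lambda)\le F(y)<(\alpha+\sigma)\min\{1,\lambda\}\le\phi(\lambda)+\sigma,\qquad\Pi\ge1-F(y)\ge\tfrac15.\tag{6}$$

*The total mass is close to one.* The function $\phi(\lambda)/\lambda=\frac1\Delta\sum_{k=0}^{\Delta-1}(1-\lambda/\Delta)^k$ is convex. At $\lambda=1$ it has value $\alpha$ and derivative $(1-1/\Delta)^{\Delta-1}-\alpha<-1/8$. Thus (6) gives $\lambda\ge1-8\sigma$. On $[1,3/2]$ we have $\phi'\ge e^{-3}>1/21$, using $1-s\ge e^{-2s}$ on $[0,3/4]$. Thus (6) also gives $\lambda\le1+21\sigma$.

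*The mass is evenly spread.* Replace the largest and smallest $p_j$ by their average. This raises $\Pi$ by at least $(p_{\max}-p_{\min})^2/20$, and the product remains at most $1-\phi(\lambda)<\Pi+\sigma$. Hence $p_{\max}-p_{\min}\le\sqrt{20\sigma}\le1/(8\Delta)$, and every $p_j\ge1/(2\Delta)$. It follows that $|S|=\Delta$ and $w_j,y_j\ge1/(2\Delta)$ on $S$.

*Every pair exceeds the threshold.* Suppose $w_i+w_j\le1+1/(4\Delta)$. Then $1-w_i$ and $1-w_j$ are at least $1/(4\Delta)$, so
$$\begin{aligned}\mathbb E(1-w_iR_i-w_jR_j)_+&=(1-p_i)(1-p_j)-y_iy_j\min\{w_iw_j,(1-w_i)(1-w_j)\}\\&\le(1-p_i)(1-p_j)-\frac1{64\Delta^4}.\end{aligned}$$
Keeping $i,j$ in a single factor in (5) yields $F(y)\ge\phi(\lambda)+1/(320\Delta^4)$, which contradicts (6). So $w_i+w_j-1>1/(4\Delta)$ for every pair.

*Covariances.* From $(\alpha+\sigma)\tilde\Psi(X)>\alpha\min\{1,\lambda\}$ we get $\tilde\Psi(X)\ge\min\{1,\lambda\}-2\sigma\ge\lambda-23\sigma$. By (3), $X_{ij}\le92\Delta\sigma\le1/(8\Delta^2)$. Since $y_iy_j\ge1/(4\Delta^2)$, we obtain $\Sigma_{ij}\le-2\delta$.

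*Derivatives.* Let $\rho=(1-\sum_{k\ne i,j}w_kR_k)_+\in[0,1]$. Using $w_i+w_j>1$ and $\min\{\rho,w\}\ge\rho w$,
$$-\partial_{ij}F(y)=\mathbb E\big[\min\{\rho,w_i\}+\min\{\rho,w_j\}-\rho\big]\ge(w_i+w_j-1)\,\mathbb E\rho.$$
Finally, $\mathbb E\rho\ge1-F(y)\ge1/5$. ∎

We now prove Lemma 1. Let $Y=y+\kappa\xi U\in\mathcal Y$. By (1) and linearity, it suffices to show $\mathbb EF(Y)\ge(\alpha+\kappa^3\epsilon^2)\tilde\Psi(X)$ for one potential. Note that $0\le\tilde\Psi(X)\le1$ on $\mathcal Z$.

Suppose first that $F(y)\ge(\alpha+2\kappa)\tilde\Psi(X)$. Since $Y\ge(1-\kappa)y$,
$$F(Y)\ge(1-\kappa)F(y)\ge(\alpha+\kappa)\tilde\Psi(X).$$

Otherwise the second part of Lemma 5 applies, and (2) gives $S\subseteq W$. By Definition 1, distinct $i,j\in S$ satisfy $\mathbb E[U_iU_j]\le-\delta\epsilon^2$ and $\mathbb E|U_iU_j|\le(1/4+\delta)\epsilon^2\le\epsilon^2/2$.

The function $\partial_{ij}F$ is multilinear with values in $[-1,0]$. It therefore changes by at most $\kappa\Delta$ along the segment from $y$ to $Y$. In the Taylor expansion of $F$ at $y$, the linear term has mean zero and the pure second derivatives vanish. Hence
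$$\mathbb EF(Y)\ge F(y)+\kappa^2\epsilon^2\binom\Delta2\Big(\frac\delta{20\Delta}-\frac{\kappa\Delta}2\Big)\ge\alpha\tilde\Psi(X)+\frac{\kappa^2\epsilon^2}{400\Delta^3}\ge(\alpha+\kappa^3\epsilon^2)\tilde\Psi(X).\qquad∎$$

## B Proofs of Theorems 1 and 3

**Supergradients.** Each nonconstant piece of (3) has the form $\langle A,X\rangle$ with $A$ symmetric. Since $(w_i+w_j-1)_+\le\min\{w_i,w_j\}$, diagonal dominance gives $0\preceq A\preceq2\,\mathrm{Diag}(w)$. In particular, $\|A\|_F\le\mathrm{tr}A=\sum_jw_j$. Summing over potentials shows that $\tilde f_t$ is $\big(\sum_jf_t(\{j\})\big)$-Lipschitz in the Frobenius norm. It also shows that, for $Z\succeq0$,
$$0\preceq\Gamma_t\preceq2I,\qquad\langle\Gamma_t^2,Z\rangle\le2\langle\Gamma_t,Z\rangle\le2\tilde f_t(Z).\tag{7}$$

**Reward in one round.** Let $Z_t,X_t$ be the matrices at step 4. They are determined by $f_1,\dots,f_{t-1}$, and $\|Z_t-X_t\|_F\le\gamma/n$. Lemma 1, monotonicity and the Lipschitz bound give
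$$\mathbb Ef_t(x_t)\ge(1-\gamma)(\alpha+3\gamma)\tilde f_t(X_t)+\frac\gamma n\sum_jf_t(\{j\})\ge(\alpha+2\gamma)\tilde f_t(Z_t).\tag{8}$$

**Potential.** The state $Z$ is always positive definite with trace $r$. For $x\in\mathcal B$, let $\Phi_x(Z)=-x^\top\ln(Z/r)\,x\ge0$. Initially $\Phi_x=r\ln n$. If $A$ is symmetric with operator norm at most one, the Golden–Thompson inequality and $e^A\preceq I+A+A^2$ imply
$$\Phi_x(Z)-\Phi_x(\mathrm{MW}(Z,A))\ge x^\top Ax-r\ln\frac{\mathrm{tr}(Ze^A)}r\ge\langle A,xx^\top-Z\rangle-\langle A^2,Z\rangle.\tag{9}$$
The three kinds of update affect $\Phi_x$ as follows.

*Step 1.* The logarithm is operator monotone, so $\Phi_x$ rises by at most $-r\ln(1-\pi_t)$. These increases total at most $r\ln2$. After the step,
$$0\preceq-\ln(Z/r)\preceq\ln(n(t+1)^2)\,I.\tag{10}$$

*Step 3.* We have $\langle C,xx^\top-Z\rangle\ge\nu$, either by the optimality condition for the projection or because $\nu_0\ge2\nu$. By (9), $\Phi_x$ falls by at least $\nu^2/(2r)-\nu^2/(4r)=\nu^2/(4r)$. Together with (10), this gives the stated bound on the number of updates.

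*Step 5.* By (7), (9) and concavity, $\Phi_x$ falls by at least $\eta\,[f_t(x)-(1+2\eta)\tilde f_t(Z_t)]$.

Summing over all updates gives
$$(1+2\eta)\sum_t\tilde f_t(Z_t)\ge\sum_tf_t(x)-\frac{r\ln(2n)}\eta.\tag{11}$$
Theorem 1 follows from (8), (11) and $1-2\eta\le(1+2\eta)^{-1}\le1$.

For Theorem 3, extend the comparators to bases one after another, completing each with elements of the preceding base. This does not lower their rewards and at most doubles the path length. In the potential, switch from one comparator $x$ to the next, $x'$, just after step 1. By (10), the potential rises by
$$-(x'-x)^\top\ln(Z/r)\,(x'+x)\le2\sqrt r\,\|x'-x\|_1\ln(n(T+1)^2).$$
Add these increases to $r\ln(2n)$ in (11) and set $\eta=\gamma/2$. ∎

## C Proof of Lemma 2

Here $K_y=\{u:\ |u_j|\le m_j\text{ for all }j,\ u(V_s)=0\text{ for all }s\}$. Let $\bar G_i$ be $G_i$ clipped to $[-8/\delta,8/\delta]$. Then $|G_i-\bar G_i|\le\delta G_i^2/8$, so $\|G_i-\bar G_i\|_{L_2}\le\delta/8$.

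Fix a part $V_s$. Let $V'=V_s\cap W$, $V''=V_s\setminus W$ and $\mu=\sum_{j\in V''}m_j$. If $V'$ is empty, set $U=0$ on this part. Otherwise there are two cases.

*Case $\mu\ge\delta^2|V'|/16$.* Set $U_i=\epsilon\bar G_i$ on $V'$ and $U_j=-\epsilon\,\bar G(V')\,m_j/\mu$ on $V''$. These entries sum to zero. Moreover, $|U_i|\le8\epsilon/\delta\le m_i$ and $|U_j|\le128\epsilon\,m_j/\delta^3=m_j$. Condition (4) holds with error $\delta/8$.

*Case $\mu<\delta^2|V'|/16$.* Set $U_i=\epsilon\,(\bar G_i-\bar G(V')/|V'|)$ on $V'$ and $U_j=0$ on $V''$. Again the entries sum to zero, and $|U_i|\le16\epsilon/\delta\le m_i$. Since $\Sigma\mathbf 1_{V_s}=0$, (2) gives
$$\mathbb E\,G(V')^2=-\mathbf 1_{V'}^\top\Sigma\mathbf 1_{V''}\le|V'|\mu\le\delta^2|V'|^2/16.$$
The error in (4) is therefore at most $\delta/8+\delta/4+\delta/8=\delta/2$. ∎

## D Proof of Lemma 3

Put $g^0=d$, and take any decompositions $g^s=a^s-b^s$ for $0\le s\le k$. Define
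$$\Theta=\sum_{s=0}^k\big(h(a^s)+h(b^s)\big),\qquad N=\sum_{s=0}^k(a^s+b^s),\qquad H(u)=h(N+u).$$
The function $H$ is nonnegative and satisfies $H(p\vee q)+H(p\wedge q)\le H(p)+H(q)$.

The vector $N+g^s$ is obtained from $N$ by replacing $a^s+b^s$ with $2a^s$, and $N-g^s$ by replacing it with $2b^s$. Subadditivity and homogeneity of $h$ therefore give
$$H(g^s)+H(-g^s)\le2\Theta,\qquad\|u\|_h\le H(u)+h(N)\le H(u)+\Theta.\tag{12}$$

**Selectors.** Consider the two operations
$$\mathrm{sel}_0(g;p,q)=(p\wedge g)\vee(q\wedge-g),\qquad\mathrm{sel}_1(g;p,q)=(p\vee-g)\wedge(q\vee g).$$
Suppose $|p|,|q|\le d$. Then both outputs lie between $-d$ and $d$. In coordinate $i$, both equal $p_i$ if $g_i\ge d_i$, and both equal $q_i$ if $g_i\le-d_i$.

Draw independent uniform bits $o_1,\dots,o_k$. For a table $\psi:\{\pm1\}^s\to\{\pm1\}$, define $u_\psi=\psi d$ when $s=0$, and otherwise
$$u_\psi=\mathrm{sel}_{o_s}\big(g^s;\,u_{\psi(\cdot,+1)},\,u_{\psi(\cdot,-1)}\big).$$
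Call $i$ *good* if $|g_i^s|\ge d_i$ for all $s$. By induction, $|u_\psi|\le d$, and $(u_\psi)_i=d_i\,\psi(\operatorname{sign}g_i^1,\dots,\operatorname{sign}g_i^s)$ for good $i$.

**Random tables.** Let $E_s$ be the expectation of $H(u_\psi)$ over the bits and a uniformly random table on $s$ inputs. By (12), $E_0\le\Theta$.

For $s\ge1$, the two arguments $p,q$ of the selector are identically distributed and independent of $o_s$. With $g=g^s$,
$$\begin{aligned}2E_s&\le\mathbb E\big[H(p\wedge g)+H(q\wedge-g)+H(p\vee-g)+H(q\vee g)\big]\\&=\mathbb E\big[H(p\wedge g)+H(p\vee g)\big]+\mathbb E\big[H(p\wedge-g)+H(p\vee-g)\big]\\&\le2E_{s-1}+H(g)+H(-g).\end{aligned}$$
Thus $E_k\le(k+1)\Theta$.

**The given table.** For a uniformly random $\psi$ on $k$ inputs, set
$$u=(u_\psi\wedge u_{\varphi\psi})\vee(u_{-\psi}\wedge u_{-\varphi\psi}).$$
Every outcome satisfies $|u|\le d$ and property 1. Each of the four tables is uniformly distributed, so $\mathbb EH(u)\le4E_k$. By (12), $\mathbb E\|u\|_h\le(4k+5)\Theta$.

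The distribution of $u$ does not depend on the decompositions. Taking the infimum over them shows that some outcome also satisfies property 2. ∎

## E Proof of Lemma 4

We use the parameters
$$\beta=(\delta/8)^5,\qquad L=\frac{2\log_2(r/\delta)}{\beta^2},\qquad\tau=\frac{\beta^4}{160L},\qquad\epsilon=\frac{\tau\beta^4}{560L^2}.$$
Then $\epsilon\ge\Delta^{-O(1)}/\log^3(2r)$. Note that $|W|\le r/\delta$. If $W$ is empty, return $U=0$.

### E.I Slack functions and duality

For $q\in\mathcal Y$, the greedy algorithm gives
$$h_q(a):=\max_{x\in\mathcal Y}a\cdot(x-q)=\int_{-\infty}^\infty\big[\mathrm{rk}(\{a>s\})-q(\{a>s\})\big]\,ds.\tag{13}$$
The integrand is nonnegative and $\mathrm{rk}$ is submodular. So $h_q$ is a slack function, and it depends affinely on $q$. Since $K_y=(\mathcal Y-y)\cap(y-\mathcal Y)$, linear programming duality gives
$$\max_{u\in K_y}z\cdot u=\min_{a-b=z}\big[h_y(a)+h_y(b)\big].\tag{14}$$

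Some minimizer has all entries in $[0,2n\|z\|_\infty]$. To see this, sort the $2n$ entries of $a$ and $b$. No pair $(a_i,b_i)$ straddles a gap longer than $\|z\|_\infty$. Shrinking such a gap to length $\|z\|_\infty$ preserves $a-b$ and, by (13), does not raise the objective. Finally, translate all entries so that the smallest is zero. Both sides of (14), with this bound imposed, can be solved by the ellipsoid method [24].

### E.II Searching for a perturbation

Consider maps $z:\Omega\to\mathbb R^n$ supported on $W$, with inner product $\mathbb E[z\cdot z']$. The convex set $\mathcal D=\{z:\sum_i\|z_i\|_{L_2}\le1\}$ lies in the unit ball. For $z\in\mathcal D$, let $U^z(\omega)$ maximize $z(\omega)\cdot u$ over $u\in K_y$.

Run online gradient ascent [26] on $\mathcal D$, starting from zero, for $J=\lceil16n/(\epsilon\delta)^2\rceil$ iterations. At iterate $z$, use the linear reward $z'\mapsto\mathbb E[z'\cdot(G-U^z/\epsilon)]$. Its gradient has norm at most $\sqrt n/\epsilon$, so the average regret is at most $\sqrt{n/J}/\epsilon\le\delta/4$.

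Suppose every iterate earns at most $\delta/4$. The average $U$ of the maps $U^z$ takes values in $K_y$ and satisfies
$$\max_{i\in W}\|G_i-U_i/\epsilon\|_{L_2}=\max_{z\in\mathcal D}\mathbb E[z\cdot(G-U/\epsilon)]\le\delta/2.$$
This is (4), so we return $U$.

Otherwise, fix an iterate $z$ that earns more than $\delta/4$. The rest of the proof turns it into a cut. Let $a(\omega),b(\omega)$ be bounded minimizers in (14) for $z(\omega)$. For $x\in\mathcal Y$, define
$$c_x(\omega)=(h_x+h_y)(a(\omega))+(h_x+h_y)(b(\omega))\ge0.$$
This is affine in $x$, and $c_y=2\,z\cdot U^z$. Since $\mathbb E[z\cdot G]\le1/2$, the choice of $z$ implies
$$\mathbb E[z\cdot G]>\delta/4,\qquad\mathbb Ec_y\le\epsilon.\tag{15}$$

### E.III Finding cells with large variance

Let $d_i=\mathbb E|z_i|$ and $W'=\{i:d_i>0\}\subseteq W$. Then $d(W')\le1$. Put $M=(8/\delta)^4$, and let $\bar z_i$ be $z_i$ clipped to $[-Md_i,Md_i]$. By Markov's inequality, clipping occurs with probability at most $1/M$. Hölder's inequality then gives
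$$\sum_i\mathbb E|(z_i-\bar z_i)G_i|\le\sum_i\|z_i\|_{L_2}\|G_i\|_{L_4}M^{-1/4}\le\delta/8.$$

A *sample* is a pair $(\omega,\theta)$, where $\theta$ is independent of $\omega$ and uniform on $[-1,1]$. Associate with it
$$g=z(\omega)/M-\theta d,\qquad\chi_i=\operatorname{sign}g_i,\qquad\mathrm{Bad}=\{i:|g_i|<\tau d_i\}.$$
For $i\in W'$ we have $\mathbb E_\theta\chi_i=\bar z_i/(Md_i)$ and $\Pr[i\in\mathrm{Bad}]\le\tau$. With (15), this yields
$$\mathbb E\sum_id_i\chi_iG_i\ge\frac\delta{8M}=\beta,\qquad\mathbb E\,d(\mathrm{Bad})\le\tau.\tag{16}$$

We build a partition of $W'$, starting from a single cell. Let $\bar\chi_i$ be the $d$-weighted mean of $\chi$ on the current cell of $i$, and let
$$\mathrm{var}=\sum_{i\in W'}d_i(\chi_i-\bar\chi_i)^2\in[0,1].$$
As long as $\mathbb E\,\mathrm{var}>\beta^2$, choose a sample satisfying
$$\mathrm{var}\ge\beta^2/2,\qquad c_y(\omega)\le5\epsilon/\beta^2,\qquad d(\mathrm{Bad})\le5\tau/\beta^2,\tag{17}$$
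and split every cell according to its signs $\chi$.

Such a sample exists. The first condition holds with probability at least $\beta^2/2$, while by Markov's inequality each of the others fails with probability at most $\beta^2/5$. For fixed $\omega$, the pair $(\chi,\mathrm{Bad})$ changes at only $O(n)$ values of $\theta$. Hence both the expectation and the sample can be computed by enumeration.

To bound the number of steps, consider the entropy
$$\sum_{\text{cells }B}d(B)\log_2\frac{d(W')}{d(B)}\in[0,\log_2(r/\delta)].$$
The binary entropy of $q$ is at least $4q(1-q)$, which is the variance of a sign that is positive with probability $q$. So each step raises the entropy by at least $\mathrm{var}\ge\beta^2/2$. The process therefore stops after $k\le L$ steps. Denote the data of the chosen samples by $\omega_s,g^s,\mathrm{Bad}_s$ for $1\le s\le k$.

For a final cell $B$, let $d_B$ equal $d$ on $B$ and zero elsewhere. Put
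$$Q=\sum_B\frac{d_Bd_B^\top}{d(B)}.$$
The stopping rule and Cauchy–Schwarz give $\mathbb E\sum_id_i(\chi_i-\bar\chi_i)G_i\le\beta/2$. Subtracting this from (16) and applying Cauchy–Schwarz again,
$$\frac\beta2\le\mathbb E\sum_id_i\bar\chi_iG_i\le\sum_B\mathbb E|d_B\cdot G|\le\langle Q,\Sigma\rangle^{1/2}.\tag{18}$$

### E.IV The cut

Fix a base $x$, and let $v=x-y$ and $h=h_x+h_y$. Then $h$ is a slack function. Every vector $a$ satisfies $|a\cdot v|=|h_y(a)-h_x(a)|\le h(a)$, and hence
$$|u\cdot v|\le\|u\|_h\quad\text{for all }u.\tag{19}$$

By definition, $\|z(\omega)\|_h\le c_x(\omega)$. The same bound holds for $|z(\omega)|$, because $|a-b|=(a\vee b)-(a\wedge b)$. The triangle inequality now gives
$$\|d\|_h\le\mathbb Ec_x,\qquad\|g^s\|_h\le c_x(\omega_s)+\mathbb Ec_x.$$

Distinct cells have distinct sign patterns under $g^1,\dots,g^k$. We may therefore choose $\varphi$ to take the value $\operatorname{sign}(d_B\cdot v)$ on the pattern of each cell $B$. Apply Lemma 3 to $d,\ g^1/\tau,\dots,g^k/\tau$ and $\varphi$. In the resulting vector $u$, every $i\in B$ outside $\bigcup_s\mathrm{Bad}_s$ has $u_i=d_i\operatorname{sign}(d_B\cdot v)$. Using $|v_i|\le1$ and (19),
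$$v^\top Qv\le\sum_B|d_B\cdot v|\le u\cdot v+2\sum_sd(\mathrm{Bad}_s)\le\Lambda(x),\tag{20}$$
where
$$\Lambda(x)=(4k+5)\Big[\mathbb Ec_x+\frac1\tau\sum_{s=1}^k\big(c_x(\omega_s)+\mathbb Ec_x\big)\Big]+2\sum_{s=1}^kd(\mathrm{Bad}_s).$$
The vector $u$ is used only in the analysis, whereas $\Lambda$ is an explicitly computed affine function of $x$. By (15) and (17),
$$\Lambda(y)\le\frac{35L^2\epsilon}{\tau\beta^2}+\frac{10L\tau}{\beta^2}=\frac{\beta^2}8.$$

For a symmetric matrix $X'$ with diagonal $y'$, define the affine function
$$\mathcal A(X')=\Lambda(y')-\langle Q,X'\rangle+2y^\top Qy'-y^\top Qy.$$
Inequality (20) says that $\mathcal A(xx^\top)\ge0$ for every base $x$. On the other hand, (18) gives
$$\mathcal A(X)=\Lambda(y)-\langle Q,\Sigma\rangle\le-\beta^2/8.$$

It remains to normalize. We have $\|Q\|_F\le\mathrm{tr}\,Q\le1$. The gradient of $c_x(\omega)$ in $x$ is $-a(\omega)-b(\omega)$, whose entries are at most $4n\sqrt{|\Omega|}$ in absolute value. Also $L$, $1/\tau$ and $1/\beta$ are at most $n^{O(1)}$. The linear part of $\mathcal A$ therefore has Frobenius norm at most $n^{O(1)}$. Scaling it to unit norm gives the required $C$, with $\nu_0\ge n^{-O(1)}$. ∎

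## F Lower Bounds

**Proof of Proposition 1.** Take $r$ parts of size $2^k$ and capacity one. Let $A_0=V$. For $t\le k$, obtain $A_t$ by keeping a uniformly random half of $A_{t-1}$ within each part, and set $f_t(x)=x(A_t)$. All later rewards are zero. In each of the first $k$ rounds, any policy earns at most $r/2$ in expectation, while the base $A_k$ earns $r$. ∎

**A limit of condition (4).** Let $V=\{\pm1\}^k$ with $k\ge2$. Consider the transversal matroid of the radius-one Hamming balls centered at the points of even parity. It has rank $n/2$, and each of the $2k$ coordinate half-cubes is a base. Their uniform mixture gives a point of $\mathcal Z$ with $y=\frac12\mathbf 1$ and $\Sigma_{pq}=p\cdot q/(4k)$.

Since $G$ lies in the range of $\Sigma$, we can write $G_p=b\cdot p$. Each $b_s$ is a linear form in $\zeta$ with variance $1/(4k)$. Thus $\mathbb Eb_s^4\le k^{-2}$, and $\mathbb E\|b\|_\infty\le k^{-1/4}$.

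The entries of $G$ sum to zero over the even points and over all of $V$. Moving from the center of a ball to another of its points changes $G$ by at most $2\|b\|_\infty$. Hence $G\cdot U\le h_y(G)\le n\|b\|_\infty$ for every $U\in K_y$.

Condition (4) would give $\mathbb E[G\cdot U]\ge\epsilon n(1-\delta)/4\ge\epsilon n/8$. On this matroid, it therefore forces $\epsilon\le8k^{-1/4}=O(\log^{-1/4}r)$.
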